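# Fixed Point Optimization without Convexity by Means of Increasing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A compromise solution of an inconsistent split feasibility problem minimizes a smooth function $f$ over the fixed point set of a nonexpansive mapping $T$. Iiduka proved that an anchored hybrid gradient iteration with diminishing step sizes approaches the solution set when $f$ is convex and the fixed point set is bounded. We show that convexity can be dropped if the iteration is restarted, its step sizes increase during each run, and one iterate is selected from each run. Let $f$ be bounded below, with $L$-Lipschitz gradient, on a Hilbert space. Every strong cluster point of the selected iterates is then stationary. In finite dimensions they approach the stationary set if the fixed point set is bounded or $f$ is coercive. No error bound is assumed. If $f$ is $\rho$-weakly convex, $\varepsilon$ is small, and $\delta\le\varepsilon/L$, one run finds $u$ and $\lambda\ge0$ with $\|\nabla f(u)+\lambda(u-T(u))\|\le\varepsilon$ and $\|u-T(u)\|\le\delta$ in
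$$O\Big(\frac{\sqrt{L\Delta}}{\delta}\,\frac{\Delta}{\varepsilon^2}\,e^{C\rho\Delta/\varepsilon^2}\Big)$$
iterations, where $\Delta$ measures the initial error. For this criterion and in high dimension, we prove that the bound is optimal among deterministic algorithms, up to the absolute constants in front and in the exponent.

**Keywords:** fixed point; inconsistent split feasibility problem; nonconvex optimization; nonexpansive mapping; oracle complexity

**Mathematics Subject Classification:** 47H09; 90C26; 90C60

## 1 Introduction

The multiple-set split feasibility problem [3] asks for a point that lies in closed convex sets $C^{(i)}$ and is mapped by a matrix $A$ into closed convex sets $Q^{(j)}$. When no such point exists, Iiduka [7] treats the $C^{(i)}$ as hard constraints and writes their intersection as the fixed point set $\mathrm{Fix}(T)$ of a nonexpansive mapping. A compromise solution is a minimizer over $\mathrm{Fix}(T)$ of
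$$f_D(x):=\frac12\sum_j w^{(j)}d\big(Ax,Q^{(j)}\big)^2, \tag{1.1}$$
where the weights $w^{(j)}$ are positive.

One remote set $Q^{(j)}$ can dominate (1.1). A bounded loss such as $\sum_j w^{(j)}\big(1-\exp(-d(Ax,Q^{(j)})^2/2)\big)$ avoids this. It has a Lipschitz continuous gradient but is in general not convex. We therefore study the following problem.

**Problem 1.1.** *Let $H$ be a real Hilbert space. Let $T\colon H\to H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $f\colon H\to\mathbb R$ have an $L$-Lipschitz continuous gradient. Find a point of*
$$S:=\{x\in\mathrm{Fix}(T):\langle\nabla f(x),p-x\rangle\ge0\ \text{ for all }p\in\mathrm{Fix}(T)\}.$$

When $f$ is convex, $S$ is the set $X^\star$ of minimizers of $f$ over $\mathrm{Fix}(T)$.

The algorithm of [7] combines the hybrid steepest descent method [18] with Halpern's anchor [4]. Without its vanishing conjugate gradient terms, its relaxation, and its projections onto a bounding set $K$, it reads
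$$y_n:=x_n-\alpha_n\nabla f(x_n),\qquad x_{n+1}:=\gamma_nx_0+(1-\gamma_n)T(y_n). \tag{1.2}$$
Theorem 2.1 of [7] gives $d(x_n,X^\star)\to0$ when $H=\mathbb R^N$, $f$ is convex, $K\supset\mathrm{Fix}(T)$ is bounded, and the step sizes diminish slowly. It gives no rate. The main step of its proof is
$$\|x_{n+1}-x_n\|/\alpha_n\to0. \tag{1.3}$$

That theorem is false without convexity. Take $T(x)=-x$, $f(x)=-x^2/2$, $K=[-1,1]$, and $x_0=1$. The step sizes $\alpha_n=(n+1)^{-1/3}$ and $\gamma_n=(n+1)^{-1/2}/4$ are admissible in [7]. With no relaxation and no conjugate gradient terms, the iterates satisfy $|x_{n+1}|\ge\min\{1,(1+\alpha_n)|x_n|\}-2\gamma_n$. Hence $|x_n|\ge1/2$ for all $n$, whereas $S=\{0\}$.

To measure progress without convexity, we call $u$ *$(\varepsilon,\delta)$-stationary* if, for some $\lambda\ge0$,
$$\|\nabla f(u)+\lambda(u-T(u))\|\le\varepsilon\quad\text{and}\quad\|u-T(u)\|\le\delta. \tag{1.4}$$
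This multiplier criterion is that of Cao et al. [2], with $u-T(u)$ in place of the gradient of a lower-level function. It can be checked with one evaluation of $T$ and $\nabla f$. Nonexpansivity gives $\langle u-T(u),u-p\rangle\ge0$ for $p\in\mathrm{Fix}(T)$, so (1.4) implies
$$\langle\nabla f(u),u-p\rangle\le\varepsilon\|u-p\|\qquad(p\in\mathrm{Fix}(T)). \tag{1.5}$$
Thus it also bounds the normalized Frank–Wolfe gap of [11].

For convex $f$, convergence in distance goes back to Ogura and Yamada [13], and rates for related hierarchical problems are given in [16]. The closest results for nonconvex $f$ need an additional hypothesis.

- The fixed point algorithm of [6] allows nonmonotone operators, but its analysis assumes a condition of the type (1.3).
- Samadi and Yousefian [16] optimize over the solutions of a monotone variational inequality. They use inexact projections and assume weak sharpness.
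- Jiang et al. [8], Cao et al. [2], and Merchav and Sabach [11] obtain polynomial rates without an error bound when the constraint is itself a minimization problem. Their arguments use the lower-level objective function, and a general nonexpansive mapping provides none.

We show that (1.2) solves Problem 1.1 with different step sizes. Put $v_n:=(x_{n+1}-x_n)/\alpha_n$. Suppose that $\gamma_n=0$ and that $1/\alpha_n$ *decreases* by a suitable constant $\kappa$ at each step. Then
$$\|v_n\|^2+2\kappa f(x_n)$$
decreases up to a small error, like the energy of a particle with friction (Lemma 2.3). This forces $v_n$ to be small at some iteration, and that iteration satisfies (1.4). The search through a range of parameters is reminiscent of Struwe's monotonicity trick [17]. Time-reversed harmonic coefficients also occur, for a different purpose, in [19].

Section 2 proves convergence of selected iterates without convexity (Theorem 2.1) and a dimension-free bound on the cost of (1.4) (Theorem 2.2). Section 3 constructs examples that match this bound for every modulus of weak convexity, up to absolute constants in front and in the exponent (Theorem 3.1). Section 4 summarizes the results and their limits.

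## 2 Algorithm with Increasing Step Sizes and Its Convergence Analyses

One run of the method consists of the following steps.

**Algorithm 2.1.**

*Step 0.* Choose $x_0\in H$, $\kappa>0$, and integers $m\ge20L/\kappa$ and $M\ge2m$.

*Step 1.* For $0\le n<M$, apply (1.2) with
$$\alpha_n:=\frac1{\kappa M},\qquad\gamma_n:=1-\frac{n+1}{n+2}\Big(1-\frac1M\Big).$$

*Step 2.* For $M\le n<2M-m$, apply (1.2) with
$$\alpha_n:=\frac1{\kappa(2M-n)},\qquad\gamma_n:=0.$$

*Step 3.* Take an index $n$ of Step 2 that minimizes $\|x_{n+1}-x_n\|/\alpha_n$. Return $u:=y_n$ and $\lambda:=1/\alpha_n$.

A run has fewer than $2M$ iterations, and each evaluates $T$ and $\nabla f$ once.

### 2.1 Convergence analysis of Algorithm 2.1

**Assumption 2.1.**

(A1) *$f$ is bounded below, and $f+(\rho/2)\|\cdot\|^2$ is convex for some $\rho\in[0,L]$.*

(A2) *$2\rho\le\kappa\le2L$.*

The second condition in (A1) always holds with $\rho=L$, so $\kappa=2L$ is always admissible. We fix $p\in\mathrm{Fix}(T)$ and $\Delta>0$ with
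$$f(p)-\inf f+L\|x_0-p\|^2\le\Delta. \tag{2.1}$$

**Theorem 2.1.** *Suppose that Assumption 2.1 holds, and put $m_k:=2^k\lceil20L/\kappa\rceil$ for $k\ge0$. Let $(u_k,\lambda_k)$ be the output of Algorithm 2.1, started at $x_0$, with $m=m_k$ and $M=m_k^2$. Let $n_k$ be the total number of iterations in runs $0,\dots,k$.*

(i) *With constants depending only on $L$, $\kappa$, and $\Delta$,*
$$\|\nabla f(u_k)+\lambda_k(u_k-T(u_k))\|=O\big(1/\sqrt{\ln n_k}\big),\qquad\|u_k-T(u_k)\|=O\big(1/\sqrt{n_k}\big).$$

(ii) *Every strong cluster point of $(u_k)$ lies in $S$. If $f$ is convex, every weak cluster point lies in $X^\star$.*

(iii) *Let $H=\mathbb R^N$. Suppose that $\mathrm{Fix}(T)$ is bounded, or that $f$ is coercive, or that $f$ is convex and $X^\star$ is nonempty and bounded. Then*
$$\lim_{k\to\infty}d(u_k,S)=0.$$

In the setting of [7, Theorem 2.1], a bounded closed convex set $K\supset\mathrm{Fix}(T)$ is available, and $f$ need not be bounded below. Indeed, $f+L\,d(\cdot,K)^2$ is coercive, has a $3L$-Lipschitz gradient, and has the same gradient as $f$ on $K$. Applying Theorem 2.1 to this function gives $d(u_k,S)\to0$ for *every* $f$ with a Lipschitz continuous gradient.

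The function (1.1) is convex and nonnegative. For it, part (iii) needs only a nonempty bounded solution set, and no boundedness assumption on the iterates as in [7, Theorem 2.2].

### 2.2 Proof of Theorem 2.1

We normalize $\inf f=0$. We use the standard inequalities
$$\|\nabla f(x)\|^2\le2Lf(x),\qquad-\frac\rho2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{2.2}$$
All step sizes in Algorithm 2.1 are at most $1/(20L)$, and $M\ge20$.

**Lemma 2.1.** *Let $s:=x'-x$, $h:=\nabla f(x')-\nabla f(x)$, and $0<a\le1/L$. Then*
$$a\|h\|^2-\langle s,h\rangle\le\rho(1+a\rho)\|s\|^2.$$
*In particular, $\mathrm{Id}-a\nabla f$ is $(1+2a\rho)$-Lipschitz continuous.*

*Proof.* The convex function $f+(\rho/2)\|\cdot\|^2$ has an $(L+\rho)$-Lipschitz gradient. By the Baillon–Haddad theorem [1, Corollary 18.17],
$$\|h+\rho s\|^2\le(L+\rho)\langle s,h+\rho s\rangle.$$
Hence $\langle s,h\rangle\ge-\rho\|s\|^2$ and $\|h\|^2\le(L-\rho)\langle s,h\rangle+L\rho\|s\|^2$. It follows that
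$$a\|h\|^2-\langle s,h\rangle\le-(1-aL+a\rho)\langle s,h\rangle+aL\rho\|s\|^2\le\rho(1+a\rho)\|s\|^2.$$
Consequently, $\|s-ah\|^2\le(1+2a\rho(1+a\rho))\|s\|^2\le(1+2a\rho)^2\|s\|^2$. □

For the analysis only, extend Step 2 to $n=2M-m$. For $M\le n\le2M-m$, put
$$g_n:=\nabla f(x_n),\qquad v_n:=\frac{x_{n+1}-x_n}{\alpha_n},\qquad E_n:=\|v_n\|^2+2\kappa f(x_n).$$
We first show that Step 1 produces a point of low energy.

**Lemma 2.2.** $E_M\le103\kappa\Delta$.

*Proof.* Put $a:=1/(\kappa M)$ and define
$$V(x):=\frac{T(x-a\nabla f(x))-x}{a},\qquad\Gamma(x):=\frac1Mx_0+\Big(1-\frac1M\Big)T(x-a\nabla f(x)).$$
Then $v_M=V(x_M)$. With $\kappa':=\kappa M/(M-1)\le20\kappa/19$, we have
$$V(x)=\kappa'\big[x-x_0+M(\Gamma(x)-x)\big]. \tag{2.3}$$

Since $T(p)=p$, we have $\|x-p+aV(x)\|\le\|x-p-a\nabla f(x)\|$. Squaring gives $2\langle V(x)+\nabla f(x),x-p\rangle\le a\|\nabla f(x)\|^2$. By (2.2), for every $x$,
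$$(1-aL)f(x)\le f(p)+\frac\rho2\|x-p\|^2-\langle V(x),x-p\rangle. \tag{2.4}$$

Lemma 2.1 and $2a\rho\le1/M$ show that $\Gamma$ is a contraction with factor $1-M^{-2}$. Let $\bar x$ be its fixed point. By (2.3),
$$2\langle V(\bar x),\bar x-p\rangle=\kappa'\big(\|\bar x-x_0\|^2+\|\bar x-p\|^2-\|x_0-p\|^2\big).$$
Substitute this into (2.4), and use $f\ge0$, $\rho\le\kappa\le\kappa'$, and (2.1). We obtain
$$\|\bar x-x_0\|^2\le\|x_0-p\|^2+\frac{2f(p)}\kappa\le\frac{2\Delta}\kappa=:R^2.$$
The second inequality also gives $\|x_0-p\|\le R$.

Step 1 is Halpern's iteration $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}\Gamma(x_n)$. Induction gives $\|x_n-\bar x\|\le R$. Lieder's theorem [9] states that this iteration, for any nonexpansive $\Gamma$ on a Hilbert space with a fixed point $\bar x$, satisfies
$$\|x_n-\Gamma(x_n)\|\le\frac{2\|x_0-\bar x\|}{n+1}.$$
Therefore $\|x_M-x_0\|\le2R$ and $\|x_M-p\|\le3R$. By (2.3), $\|v_M\|\le4\kappa'R\le4.3\kappa R$, so $\|v_M\|^2\le37\kappa\Delta$. Finally, (2.4) gives
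$$\tfrac{19}{20}f(x_M)\le\Delta+\tfrac94\kappa R^2+12.9\kappa R^2=31.3\Delta.$$
Thus $f(x_M)\le33\Delta$, and the claim follows. □

The next lemma is the reason for increasing the step sizes.

**Lemma 2.3.** *For $M\le n<2M-m$,*
$$E_{n+1}\le(1+4\kappa L\alpha_n^2)E_n-\frac{\kappa\alpha_n}2\|v_n\|^2.$$

*Proof.* Write $a:=\alpha_n$, $v:=v_n$, $g:=g_n$, $s:=x_{n+1}-x_n=av$, and $h:=g_{n+1}-g_n$. Since $1/\alpha_{n+1}=1/a-\kappa$,
$$\frac{y_{n+1}-y_n}{\alpha_{n+1}}=(1-\kappa a)(v+g)-g_{n+1}=v-h-\kappa a(v+g).$$
Nonexpansivity of $T$ bounds $\|v_{n+1}\|$ by the norm of this vector. Expanding the square and using
$$\|h+\kappa a(v+g)\|^2\le2\|h\|^2+4\kappa^2a^2(\|v\|^2+\|g\|^2),$$
we find
$$\|v_{n+1}\|^2\le(1-2\kappa a)\|v\|^2+2\big(\|h\|^2-\langle v,h\rangle\big)-2\kappa\langle s,g\rangle+4\kappa^2a^2\big(\|v\|^2+\|g\|^2\big).$$
Lemma 2.1, (2.2), (A2), and $aL\le1/20$ give
$$\begin{aligned}
2\big(\|h\|^2-\langle v,h\rangle\big)&\le2\rho(1+a\rho)a\|v\|^2\le\tfrac{21}{20}\kappa a\|v\|^2,\\
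-2\kappa\langle s,g\rangle&\le2\kappa\big(f(x_n)-f(x_{n+1})\big)+\tfrac1{20}\kappa a\|v\|^2,\\
4\kappa^2a^2\|v\|^2&\le\tfrac8{20}\kappa a\|v\|^2,\\
4\kappa^2a^2\|g\|^2&\le8\kappa^2La^2f(x_n)\le4\kappa La^2E_n.
\end{aligned}$$
The coefficients of $\kappa a\|v\|^2$ add up to $-2+30/20=-1/2$, which proves the lemma. □

**Lemma 2.4.** *The output of Algorithm 2.1 satisfies $f(u)\le63\Delta$ and*
$$\|u-T(u)\|\le\frac{28\sqrt{L\Delta}}{\kappa m},\qquad\|\nabla f(u)+\lambda(u-T(u))\|\le17\sqrt{\frac{\kappa\Delta}{\ln\frac{M+1}{m+1}}}+\frac{12L\sqrt{L\Delta}}{\kappa m}.$$

*Proof.* All sums over $n$ run over Step 2. We have
$$\sum_n4\kappa L\alpha_n^2=\frac{4L}\kappa\sum_{j=m+1}^M\frac1{j^2}\le\frac{4L}{\kappa m}\le\frac15,\qquad\sum_n\kappa\alpha_n=\sum_{j=m+1}^M\frac1j\ge\ln\frac{M+1}{m+1}.$$
Lemmas 2.2 and 2.3 give $E_n\le e^{1/5}E_M\le126\kappa\Delta$. Summing the inequality of Lemma 2.3 then gives
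$$\frac12\sum_n\kappa\alpha_n\|v_n\|^2\le103\kappa\Delta+\frac{126}5\kappa\Delta\le129\kappa\Delta.$$
Hence the index $n$ chosen in Step 3 satisfies $\|v_n\|^2\le258\kappa\Delta/\ln\frac{M+1}{m+1}$.

The bound on $E_n$ also yields $f(x_n)\le63\Delta$, $\|g_n\|\le12\sqrt{L\Delta}$, and $\|v_n\|\le16\sqrt{L\Delta}$. By (2.2), $f(u)\le f(x_n)$. Moreover,
$$u-T(u)=-\alpha_n(v_n+g_n),\qquad\nabla f(u)+\lambda(u-T(u))=\nabla f(y_n)-g_n-v_n.$$
Since $\|\nabla f(y_n)-g_n\|\le L\alpha_n\|g_n\|$ and $\alpha_n\le1/(\kappa m)$, both estimates follow. □

**Proof of Theorem 2.1.** (i) We have $n_k\le2\sum_{i\le k}m_i^2\le3m_k^2$ and $(m_k^2+1)/(m_k+1)\ge m_k/2$. The assertion follows from Lemma 2.4.

(ii) By (i) and (1.5), there are numbers $\varepsilon_k\to0$ such that
$$\langle\nabla f(u_k),u_k-q\rangle\le\varepsilon_k\|u_k-q\|\qquad(q\in\mathrm{Fix}(T)).$$
Continuity of $T$ and $\nabla f$ shows that strong cluster points lie in $S$.

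If $f$ is convex, the same inequality gives $f(u_k)-f(q)\le\varepsilon_k\|u_k-q\|$. A weakly convergent subsequence is bounded, and its limit is a fixed point by the demiclosedness principle [1, Corollary 4.28]. By weak lower semicontinuity of $f$, this limit lies in $X^\star$.

(iii) By (ii), it suffices to prove that $(u_k)$ is bounded. If $f$ is coercive, this follows from $f(u_k)\le63\Delta$.

In the other two cases, suppose that $\|u_k\|\to\infty$ and $u_k/\|u_k\|\to e$ along a subsequence. Take $q\in\mathrm{Fix}(T)$ and $t\ge0$, and put $z:=q+te$. We have
$$\|T(z)-u_k\|\le\|z-u_k\|+\|u_k-T(u_k)\|.$$
For every fixed $z'$, the difference $\|z'-u_k\|-\|u_k\|$ tends to $-\langle z',e\rangle$. Hence $\langle T(z)-q,e\rangle\ge t$. Since $\|T(z)-q\|\le t$, we conclude that $T(z)=z$. Thus $\mathrm{Fix}(T)$ contains a ray, which is impossible if it is bounded.

In the convex case, take $q\in X^\star$. Then
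$$f\Big(q+\frac t{\|u_k\|}(u_k-q)\Big)\le f(q)+\frac{63\Delta\,t}{\|u_k\|}$$
for large $k$. Hence $f(q+te)\le f(q)$, and the ray lies in $X^\star$. This is again a contradiction. □

### 2.3 Convergence analysis of Algorithm 2.1 for prescribed accuracies

**Theorem 2.2.** *Suppose that (A1) and (2.1) hold, and let $0<\varepsilon\le\sqrt{L\Delta}$ and $0<\delta\le\varepsilon/L$. Choose*
$$\kappa:=\max\Big\{2\rho,\frac{\varepsilon^2}{1156\Delta}\Big\},\qquad m:=\Big\lceil\frac{28\sqrt{L\Delta}}{\kappa\delta}\Big\rceil,\qquad M:=\Big\lceil(m+1)\exp\frac{1156\kappa\Delta}{\varepsilon^2}\Big\rceil.$$
*Then Algorithm 2.1 returns an $(\varepsilon,\delta)$-stationary point after at most*
$$C\,\frac{\sqrt{L\Delta}}\delta\,\frac\Delta{\varepsilon^2}\,\exp\Big(\frac{C\rho\Delta}{\varepsilon^2}\Big)$$
*iterations, where $C$ is an absolute constant.*

*Proof.* The assumptions give $2\rho\le\kappa\le2L$, $\kappa m\ge28L$, and $M\ge2m$, so Lemma 2.4 applies. It yields $\|u-T(u)\|\le\delta$ and
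$$\|\nabla f(u)+\lambda(u-T(u))\|\le\frac\varepsilon2+\frac{12}{28}L\delta\le\varepsilon.$$
The bound on $2M$ follows from $1/\kappa\le1156\Delta/\varepsilon^2$ and $1156\kappa\Delta/\varepsilon^2\le1+2312\rho\Delta/\varepsilon^2$. □

The bound is polynomial when $f$ is convex and, more generally, when $\rho=O(\varepsilon^2/\Delta)$.

## 3 Worst-Case Examples

A *query* at $x$ returns $f(x)$, $\nabla f(x)$, and $T(x)$. A deterministic algorithm may choose each query, and its output, as an arbitrary function of the earlier answers.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $L,\Delta>0$, $\rho\in[0,L]$, $0<\varepsilon\le\sqrt{L\Delta}/10$, and $0<\delta\le\varepsilon/L$, and let $N$ be sufficiently large. Suppose that a deterministic algorithm finds an $(\varepsilon,\delta)$-stationary point for every instance of Problem 1.1 in $\mathbb R^N$ that satisfies (A1) and (2.1). Then, on some such instance with bounded $\mathrm{Fix}(T)$, it makes at least*
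$$c\,\frac{\sqrt{L\Delta}}\delta\,\frac\Delta{\varepsilon^2}\,\exp\Big(\frac{c\rho\Delta}{\varepsilon^2}\Big)$$
*queries.*

Taking $\delta=\varepsilon/L$ shows that the order $1/\sqrt{\ln n_k}$ in Theorem 2.1(i) cannot be improved uniformly over the class when $\rho>0$. For $\rho=0$, Theorem 2.2 is optimal up to a constant factor.

The hard instance is a direct sum of blocks. Each block excludes one range of multipliers $\lambda$.

### 3.1 A block that excludes one range of multipliers

We begin with a Lipschitz mapping whose approximate fixed points are hidden at the end of a long path. The construction adapts ideas of Lin and Sternfeld [10] and of Hirsch, Papadimitriou, and Vavasis [5]; see also [15].

Let $e_0,\dots,e_l$ be the standard basis of $\mathbb R^{l+1}$, where $l\ge4$, and put $Z_i:=\mathrm{span}\{e_j:j\le i\}$.

**Lemma 3.1.** *There is an absolute constant $\Lambda\ge2$ such that, for every $l$, some $(\Lambda-1)$-Lipschitz mapping $G\colon\mathbb R^{l+1}\to\mathbb R^{l+1}$ satisfies*
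$$\|G(z)\|\le1,\qquad G(0)=e_0,\qquad G(Z_i)\subset Z_{i+3},\qquad\|z-G(z)\|\ge\tfrac1{20}\quad(z\in Z_{l-4}).$$

*Proof.* Let $\pi\colon\mathbb R\to\mathbb R^{l+1}$ be the piecewise affine path with $\pi(i)=e_i$ that is constant on $(-\infty,0]$ and on $[l,\infty)$. Let $\Pi$ be its image, and put $r(z):=d(z,\Pi)$. For $r(z)<1/4$, define
$$\tau(z):=\frac{\sum_i i\,(z_i-1/4)_+}{\sum_i(z_i-1/4)_+}.$$
Suppose that $z$ is at distance less than $1/4$ from the segment $[e_k,e_{k+1}]$. Only the indices $k$ and $k+1$ contribute to these sums, and $z_k+z_{k+1}>1-\sqrt2/4$. Hence the denominator exceeds $1/7$, and
$$\tau(z)\in[k,k+1],\qquad\max\{z_k,z_{k+1}\}>1/4. \tag{3.1}$$
On this open neighborhood of the segment, $\tau$ is Lipschitz continuous with an absolute constant.

Let $\sigma$ equal $3$ on $[0,1/20]$ and $-3$ on $[1/10,\infty)$. Let $\chi$ equal $1$ on $[0,1/10]$ and $0$ on $[1/5,\infty)$. Interpolate both functions affinely in between. Define $G(z):=e_0$ if $r(z)\ge1/4$, and otherwise
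$$G(z):=\big(1-\chi(r(z))\big)e_0+\chi(r(z))\,\pi\big(\tau(z)+\sigma(r(z))\big).$$
The mapping $G$ is constant on $\{r>1/5\}$. It is therefore locally Lipschitz continuous everywhere with one absolute constant, and hence globally Lipschitz continuous with that constant.

Clearly $\|G(z)\|\le1$. We have $G(0)=e_0$ because $r(0)=1/\sqrt2$. If $z\in Z_i$ and $r(z)<1/4$, then $\tau(z)\le i$. This gives $G(Z_i)\subset Z_{i+3}$.

Now let $z\in Z_{l-4}$. If $r(z)\in[1/20,1/10]$ or $r(z)\ge1/5$, then $G(z)\in\Pi$, so $\|z-G(z)\|\ge r(z)\ge1/20$. In the remaining cases, take $k$ as in (3.1), and note that $k\le l-4$.

- If $r(z)<1/20$, then $G(z)=\pi(\tau(z)+3)$ is supported on indices at least $k+3$.
- If $1/10<r(z)<1/5$ and $k\ge3$, then $G(z)$ is supported on indices at most $k-2$.
- If $1/10<r(z)<1/5$ and $k\le2$, then $G(z)=e_0\in\Pi$.

In the first two cases, (3.1) gives $\|z-G(z)\|>1/4$. In the third, $\|z-G(z)\|\ge r(z)>1/10$. □

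Define
$$\phi(z):=-\frac{\Lambda-1}2\|z\|^2-z_0+\Lambda(\|z\|-2)_+^2,\qquad B(z):=\Lambda z-G(z)+e_0,\qquad q:=1+\frac1{80(\Lambda+1)}.$$

**Lemma 3.2.** *The gradient of $\phi$ is $2\Lambda$-Lipschitz continuous, and $\phi(0)-\inf\phi\le5\Lambda$. For $z\in Z_{l-4}$ and $s\in[1,q]$,*
$$\|\nabla\phi(z)+sB(z)\|\ge\tfrac1{40}.$$

*Proof.* Let $P$ be the projection onto the ball of radius $2$ about the origin. Then $\nabla\phi(z)=z-e_0-\Lambda(2P(z)-z)$, and $2P-\mathrm{Id}$ is nonexpansive. This proves the first claim. With $t:=\|z\|$,
$$\phi(z)\ge\Big(\frac{t^2}2-t\Big)+\Lambda\Big((t-2)_+^2-\frac{t^2}2\Big)\ge-\frac12-4\Lambda,$$
which proves the second. For the third, write
$$\nabla\phi(z)+sB(z)=z-G(z)+(s-1)B(z)+2\Lambda(z-P(z)).$$
If $\|z\|\le2$, then $\|B(z)\|\le2\Lambda+2$, and the norm of this vector is at least $1/20-1/40$. If $\|z\|>2$, then $\langle B(z),z\rangle\ge0$, and its inner product with $z/\|z\|$ is at least $1$. □

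### 3.2 Proof of Theorem 3.1

By translation, we may take $x_0=0$. Put
$$J:=\Big\lfloor\frac{\rho\Delta}{192000\Lambda^2\varepsilon^2}\Big\rfloor,\qquad\lambda_j:=\frac{\sqrt{L\Delta}}{2\delta}\,q^j,\qquad\nu:=\Big\lfloor\frac{\lambda_J\Delta}{32\varepsilon^2}\Big\rfloor,\qquad l:=3\nu+4.$$
The assumptions give $\lambda_0\ge5L$ and $\lambda_J\Delta/\varepsilon^2\ge500$. Hence
$$\nu\ge\frac{q^J}{128}\,\frac{\sqrt{L\Delta}}\delta\,\frac\Delta{\varepsilon^2},$$
which has the form stated in the theorem. We construct an instance on which $\nu-1$ queries do not suffice.

**Small multipliers.** On $\mathbb R$, take $f_-(t):=\frac L2(t-t_0)^2$ with $t_0:=\sqrt{2\Delta/(3L)}$, and $T_-(t):=0$. Then $f_-(0)-\inf f_-=\Delta/3$. If (1.4) holds in this block, then $|t|\le\delta$ and $|(L+\lambda)t-Lt_0|\le\varepsilon$. Hence
$$\lambda\delta\ge Lt_0-2\varepsilon\ge\tfrac12\sqrt{L\Delta},$$
that is, $\lambda\ge\lambda_0$.

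**Intermediate multipliers.** These blocks are absent if $J=0$. Otherwise, put $b:=160\Lambda\varepsilon/\rho$. For $0\le j<J$, put $\theta_j:=\rho/(2\lambda_j)\in(0,1)$, and define on $\mathbb R^{l+1}$
$$f_j(z):=\frac{\rho b^2}{2\Lambda}\phi(z/b),\qquad T_j(z):=(1-\theta_j)z+\frac{\theta_jb}\Lambda\big(G(z/b)-e_0\big).$$
Each $T_j$ is a contraction with fixed point $0$. Each $\nabla f_j$ is $\rho$-Lipschitz continuous, and
$$\sum_{j<J}\big(f_j(0)-\inf f_j\big)\le\tfrac52J\rho b^2\le\Delta/3.$$
Moreover,
$$\nabla f_j(z)+\lambda(z-T_j(z))=80\varepsilon\Big[\nabla\phi(z/b)+\frac\lambda{\lambda_j}B(z/b)\Big].$$
By Lemma 3.2, this vector has norm at least $2\varepsilon$ whenever $z\in Z_{l-4}$ and $\lambda\in[\lambda_j,\lambda_{j+1}]$.

**Large multipliers.** Here we use a shift, as in known lower bounds for fixed point problems [14]. On $\mathbb R^{2\nu}$, define
$$T_+(w):=(-w_{2\nu},w_1,\dots,w_{2\nu-1}),\qquad f_+(w):=\psi(\langle\bar e,w\rangle).$$
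The first $\nu$ entries of the unit vector $\bar e$ equal $\nu^{-1/2}$, and the others vanish. The function $\psi$ is given by
$$\psi'(t)=-2\varepsilon+\min\{2\varepsilon,L(t-D)_+\},\qquad D:=\frac\Delta{8\varepsilon}.$$
Then $T_+$ is an isometry whose only fixed point is $0$. The function $f_+$ is convex with an $L$-Lipschitz gradient, and
$$f_+(0)-\inf f_+=2\varepsilon D+2\varepsilon^2/L\le\Delta/3.$$

Suppose that $w_{2\nu}=0$ and $\lambda\ge\lambda_J$, and put $\omega:=\nabla f_+(w)+\lambda(w-T_+(w))$. The partial sums of the entries of $w-T_+(w)$ are $w_1,\dots,w_{2\nu}$. There are two cases.

- If $\langle\bar e,w\rangle\le D$, then $\nabla f_+(w)=-2\varepsilon\bar e$. The entries of $w-T_+(w)$ sum to zero, so the inner product of $\omega$ with $(2\nu)^{-1/2}(1,\dots,1)$ is $-\sqrt2\,\varepsilon$.
- If $\langle\bar e,w\rangle>D$, use $|w_i|\le\sqrt\nu\,\|w-T_+(w)\|$ for $i\le\nu$. This gives $D<\nu\|w-T_+(w)\|$, and so $\|\omega\|\ge\lambda_JD/\nu-2\varepsilon\ge2\varepsilon$.

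In both cases, $\|\omega\|>\varepsilon$.

**The direct sum.** Let $X$ be the orthogonal sum of all these spaces. Let $f$ be the sum of the block functions, and let $T$ act blockwise. Then $T$ is nonexpansive with $\mathrm{Fix}(T)=\{0\}$, and $\nabla f$ is $L$-Lipschitz continuous. Conditions (A1) and (2.1) hold with $p=0$.

For $1\le i\le\nu$, let $W_i\subset X$ consist of the points whose intermediate blocks lie in $Z_{3i}$ and whose last block satisfies $w_k=0$ for $k\ge\nu+i$. These subspaces increase, and
$$T(W_i)\cup\nabla f(W_i)\subset W_{i+1}\qquad(i<\nu). \tag{3.2}$$
If (1.4) holds in $X$, it holds in every block with the same $\lambda$. On $W_\nu$, the three constructions together exclude every $\lambda\ge0$. Hence $W_\nu$ contains no $(\varepsilon,\delta)$-stationary point.

**Arbitrary deterministic algorithms.** We apply the resisting oracle argument of Nemirovski and Yudin [12]. Let $N\ge\dim X+\nu$. For a linear isometry $U\colon X\to\mathbb R^N$, put
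$$f_U:=f\circ U^*,\qquad T_U:=U\circ T\circ U^*.$$
This instance satisfies the same assumptions, and $\mathrm{Fix}(T_U)=\{0\}$.

Suppose that the algorithm makes at most $\nu-1$ queries on each such instance. After padding, call the queries $\xi_1,\dots,\xi_{\nu-1}$ and the output $\xi_\nu$.

Set $W_{\nu+1}:=X$, and choose any isometry $U$ on $W_1$. Once $U|_{W_i}$ and $\xi_1,\dots,\xi_i$ are known, extend $U$ by mapping $W_{i+1}\cap W_i^\perp$ isometrically into the orthogonal complement of
$$U(W_i)+\mathrm{span}\{\xi_1,\dots,\xi_i\}.$$
The choice of $N$ makes this possible. This extension and all later ones use directions orthogonal to $\xi_i$. Therefore $U^*\xi_i$ lies in $W_i$ and is determined by $U|_{W_i}$. For $i<\nu$, (3.2) shows that the answer at $\xi_i$ is determined by $U|_{W_{i+1}}$. This answer fixes $\xi_{i+1}$, so the construction is consistent.

In the end, $U^*\xi_\nu\in W_\nu$. If $\xi_\nu$ satisfied (1.4) for $(f_U,T_U)$, then applying $U^*$ would show that $U^*\xi_\nu$ satisfies (1.4) for $(f,T)$. This is impossible. □

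## 4 Conclusion

With restarts and increasing step sizes, the recursion underlying [7] finds stationary points of a smooth nonconvex function over the fixed point set of a nonexpansive mapping. In finite dimensions, the selected iterates approach the stationary set under the boundedness hypothesis of [7, Theorem 2.1], without convexity or an error bound. For functions bounded below, the method attains the optimal deterministic, dimension-free cost of the multiplier criterion (1.4), up to the absolute constants in front and in the exponent.

These guarantees concern one selected iterate per run, and the conjugate gradient coefficients of [7] are set to zero. The lower bound is specific to (1.4). In its examples $x_0$ is already the only fixed point, and the difficulty lies in finding a point that admits a multiplier. It does not exclude faster rates for weaker criteria. We have not determined the best constant in the exponent or treated randomized algorithms.
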